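# Erasing Pattern Languages Distinguishable by Polynomially Many Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract**

Few erasing pattern languages can be distinguished from all others by finitely many labelled strings. Every one of them can be distinguished from the patterns of length at most $\ell$. We fix a pattern and ask how the total length of the required strings grows with $\ell$. Over four or more letters, the growth is polynomial if the pattern generates a regular language, and at least exponential otherwise. In the first case it is exactly $\Theta(\ell^d)$ for a computable integer $d$. The exponents that occur are $0,2,3,4,\dots$, and exponent $0$ corresponds to finite distinguishability. The equivalence of regularity and polynomial growth also holds over one letter, but fails over two and over three letters. Finally, we show that the number of strings stays bounded for some patterns of infinite teaching dimension, while it grows exponentially for others.

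**Keywords:** pattern languages, teaching dimension, teaching size, regular languages

## 1. Introduction

Patterns describe sets of strings in which certain parts are fixed and others must be repeated. A *pattern* (Angluin, 1980) is a string of constants and variables. Its *erasing* language (Shinohara, 1982) is obtained by replacing each variable throughout by an arbitrary, possibly empty, string of constants. For instance, $ax$ generates the strings beginning with $a$, and $xx$ generates the squares.

A *teaching set* for a language is a set of labelled strings that fits this language and no other language in a reference class (Goldman and Kearns, 1995; Shinohara and Miyano, 1991). Bayeh, Gao and Zilles (2017) call a pattern *finitely distinguishable* if it has a finite teaching set with respect to all patterns. They prove that, over at least four letters, this holds only for patterns equivalent to some $x_1a_1x_2\cdots a_nx_{n+1}$ with letters $a_i$. They also prove that finite distinguishability forces the language to be regular. The converse fails already for $ax$.

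Their impossibility proofs take a finite sample and construct a competing pattern that is longer than every string in it. Such an argument gives the same verdict for $ax$ and for $xx$, and it no longer applies once the length of the competitors is bounded. This suggests the question studied here:

> *For a fixed pattern $\pi$, how many symbols of labelled data distinguish $\pi$ from all patterns of length at most $\ell$, as $\ell$ grows?*

Equivalently, how much must one write in membership queries to confirm that an unknown pattern of length at most $\ell$ is equivalent to $\pi$?

The corresponding question for finite automata is classical in conformance testing (Vasilevskii, 1973; Chow, 1978), and measuring samples by total length follows de la Higuera (1997) and Telle et al. (2019). For patterns, the closest further work is that of Gao (2019). It bounds the frequency of variables in the reference class and obtains, among other results, finite teaching sets over infinite alphabets, with an exponential upper bound. Nessel and Lange (2005) study query learning of erasing patterns, and Holte et al. (2022) study short distinguishing strings for relational patterns. We know of no earlier classification of individual patterns by the growth rate above.

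We prove the following. (i) Over at least four letters, the growth is polynomial exactly when $L(\pi)$ is regular, and otherwise it is at least exponential. Thus regularity already follows from subexponential growth, and this weaker hypothesis is also necessary. (ii) Polynomial growth always has a computable integer exponent, without logarithmic factors, and we determine which exponents occur. (iii) Regularity characterises polynomial growth for exactly the alphabet sizes other than 2 and 3. (iv) If strings are counted instead of symbols, then over at least three letters a bounded number suffices for every non-constant regular pattern. Exponentially many are needed for every 1-variable pattern that repeats its variable.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet with $z$ letters and $X$ an infinite set of variables. A pattern is a non-empty string over $\Sigma\cup X$. A *substitution* is a morphism $h:(\Sigma\cup X)^*\to\Sigma^*$ that fixes the letters, and $L(\pi)$ is the set of all strings $h(\pi)$. Patterns with the same language are *equivalent*. Erasing all variables of $\pi$ gives $\pi(\varepsilon)$.

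A variable is *free* if it occurs exactly once. A pattern is *regular* if all its variables are free, and *block-regular* if each maximal block of consecutive variables contains a free variable. The term "regular language" has its usual automata-theoretic meaning.

A *sample* $T$ is a finite set of strings labelled $+$ or $-$. Its *size* $\|T\|$ is the sum of $|w|+1$ over its strings $w$. It is an *$\ell$-teaching set* for $\pi$ if its labels agree with $L(\pi)$, and every pattern of length at most $\ell$ that agrees with them is equivalent to $\pi$. Let $\mathrm{TS}(\pi,\ell)$ be the least size, and $\mathrm{TD}(\pi,\ell)$ the least cardinality, of such a sample.

Both functions are finite, non-decreasing in $\ell$, and determined by $L(\pi)$. There are only finitely many samples of each size, so $\mathrm{TS}(\pi,\ell)$ is bounded iff $\pi$ is finitely distinguishable. Constants in asymptotic notation depend only on $\pi$ and $\Sigma$.

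Call $\tau$ a *rival* of $\pi$ if $L(\tau)\supsetneq L(\pi)$. Every $\ell$-teaching set contains a negative string from the language of each rival of length at most $\ell$.

**Theorem 1** (Jain et al., 2010) *A block-regular pattern is equivalent to the regular pattern obtained by replacing each maximal variable block with one new variable. For $z\ge4$, the language $L(\pi)$ is regular iff $\pi$ is block-regular.*

We use some standard facts about strings (Lothaire, 1983). Every non-empty $u$ is a power of a unique primitive string $r$, its *root*. A string commutes with $u$ iff it lies in $r^*$. The string $r$ occurs in $rr$ only as a prefix and as a suffix, and $r^f$ has least period $|r|$ for $f\ge2$.

A *run* in $w$ is an occurrence of a substring that is at least twice as long as its least period $p$ and cannot be extended with period $p$. Its *exponent* is its length divided by $p$. Distinct runs with the same period $p$ share fewer than $p$ positions.

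**Theorem 2** (Bannai et al., 2017) *The exponents of the runs in a string $w$ sum to at most $3|w|$.*

Any linear bound would serve here. The first is due to Kolpakov and Kucherov (1999).

## 3. Pattern Languages with Polynomial Teaching Size

The following theorem is our main result.

**Theorem 3** *Let $z\ge4$ and let $\pi$ be a pattern.*

1. *If $L(\pi)$ is regular, then $\mathrm{TS}(\pi,\ell)=\Theta(\ell^{d(\pi)})$ for an integer $d(\pi)$ that can be computed from $\pi$. The values taken by $d(\pi)$ are exactly $0,2,3,4,\dots$*
2. *If $L(\pi)$ is not regular, then $\mathrm{TS}(\pi,\ell)\ge2^{\Omega(\ell)}$.*

By Theorem 1, statement 2 follows from Lemma 4 below. Statement 1 follows from Theorem 7, with the exponents $2,3,\dots$ realised in Proposition 11.

For the exponential bound we need many rivals that cannot be refuted by the same substring. Let $N=|\pi|$, take new variables $y_1,y_2$, and put $A=y_1y_2$ and $B=y_2y_1$. For $Y\in\{AB,BA\}^m$ define
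$$W_Y=BA^{N+1}\,BA^{N+2}\cdots BA^{2N}\,B\,Y\,B .$$
This is a product of $M=2m+O(1)$ factors $A$ and $B$.

If $h(A)\ne h(B)$, then $Y$ can be recovered from the string $h(W_Y)$ alone: cut it into $M$ equal parts and compare each with the first. A sample $T$ has at most $\|T\|^2$ substrings. Hence:

$(\dagger)$ *If for every $Y$ some string of $T$ has a substring $h(W_Y)$ with $h(A)\neq h(B)$, then $\|T\|\ge2^{m/2}$.*

**Lemma 4** *Let $\pi$ have a maximal variable block $Z$ without a free variable. Assume that $z\ge4$, or that $z\ge2$ and $\pi$ has no free variable at all. Then $\mathrm{TS}(\pi,\ell)\ge2^{\Omega(\ell)}$.*

**Proof** Fix an occurrence of a variable $x$ in $Z$. Form $\tau_Y$ from $\pi$ by replacing this occurrence with $xW_Y$ and every other occurrence of $x$ with $xA^M$. Then $|\tau_Y|=O(m)$ and $L(\pi)\subseteq L(\tau_Y)$. If $h(A)=h(B)$, then $h(xW_Y)=h(xA^M)$, so $h(\tau_Y)\in L(\pi)$. By $(\dagger)$, it remains to show that each $\tau_Y$ is a rival. For this we adapt the argument by unique substrings from Bayeh et al. (2017, Theorem 3).

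Choose distinct letters $0,1$. If $z\ge4$, choose them different from the constants adjacent to $Z$. Let $h$ send $y_1$ to $0$, send $y_2$ to $1$, and erase all other variables. Put $w=h(\tau_Y)$.

Consider the maximal substrings of $w$ in which $0$ and $1$ alternate. Within $h(W_Y)$, the alternation breaks exactly where an $A$ meets a $B$. So the powers $A^{N+i}$, for $1\le i\le N$, give such substrings of lengths $2(N+i)$. Any other such substring either contains $(01)^M$ and is longer than $4N$, or consists of at most four letters of $h(W_Y)$ and at most $N-2$ constants. Consequently each of the $N$ strings $0(01)^{N+i}1$ occurs exactly once in $w$. These occurrences are pairwise disjoint.

Suppose that $w=g(\pi)$ for a substitution $g$. There are only $N-1$ boundaries between the images of the symbols of $\pi$. So one of the $N$ unique substrings lies within the image of a single variable, and this variable must be free. If $\pi$ has no free variable, we have a contradiction.

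If $z\ge4$, each letter adjacent to $Z$ occurs as often in $w$ as in $\pi$. Thus $g$ places these constants where $h$ does, and $g(Z)$ covers $h(W_Y)$. The free variable then belongs to $Z$, again a contradiction. ∎

We turn to the polynomial case. Up to the end of the proof of Theorem 7, let $z\ge3$ and
$$\pi=c_0x_1c_1\cdots x_sc_s,$$
where $s\ge0$, the $x_j$ are distinct, the $c_j$ lie in $\Sigma^*$, and $c_1,\dots,c_{s-1}$ are non-empty. Put $n=|\pi(\varepsilon)|$.

The *slots* of $\pi$ are the $|\pi|+1$ places before, between and after its symbols. A slot is *closed* if no variable is adjacent to it. For a vector $k$ of non-negative integers indexed by the slots, form $\pi_k$ by inserting $y^{k_i}$ in each slot $i$, where $y$ is one new variable. Call $k$ *proper* if it is positive at some closed slot.

The next lemma shows that only these patterns matter. Its sample $T_0$ is taken from Bayeh et al. (2017, Proposition 4). Restricting a competitor to a few variables is also used by Gao (2019).

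**Lemma 5** *(a) If $k$ is proper, then $\pi_k$ is a rival of $\pi$.*

*(b) There is a sample $T_0$ agreeing with $\pi$ and having the following property for every $\ell$. If $|\tau|\le\ell$ and $\tau$ agrees with $T_0$ but is not equivalent to $\pi$, then $L(\tau)\supseteq L(\pi_k)$ for a proper $k$ with entries at most $\ell$.*

**Proof** (a) Erasing $y$ shows that $L(\pi)\subseteq L(\pi_k)$. Take a closed slot at which $k$ is positive, and a letter $b$ different from its neighbours. Substitute $b$ for $y$ and erase the other variables. Each letter other than $b$ occurs in the result as often as in $\pi$, so a match with $\pi$ would keep these letters in place. The closed slot would then have to be empty, which it is not.

(b) Label $\pi(\varepsilon)$ positive and its proper subsequences negative. For each $j$, also label positive the string obtained by erasing all variables except $x_j$ and replacing $x_j$ with a letter different from its neighbours.

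Let $\tau$ agree with these labels. Then $\tau(\varepsilon)=\pi(\varepsilon)$. In the string for $x_j$, the inserted letter is the only one whose deletion gives $\pi(\varepsilon)$. So $\tau$ has a free variable in the place of each $x_j$, and $L(\tau)\supseteq L(\pi)$.

If $\tau$ has no variable in the place of a closed slot, the reverse inclusion holds too. Otherwise keep one such variable and one free variable for each $x_j$, and erase the rest. Up to renaming, the result is the required $\pi_k$. ∎

Let $H(\ell)$ be the least size of a set of strings outside $L(\pi)$ that meets $L(\pi_k)$ for every proper $k$ with entries at most $\ell$. Lemma 5 gives
$$\mathrm{TS}(\pi,\ell)\le\|T_0\|+H(\ell),\qquad H(\ell)\le\mathrm{TS}\bigl(\pi,\ |\pi|+(|\pi|+1)\ell\bigr).\tag{1}$$
This already gives a polynomial bound. To find the exponent, we must determine how many rivals a single string can refute.

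Let $\mathcal A$ be the minimal complete deterministic automaton of $L(\pi)$, and put $K=n+1$. For $u\in\Sigma^+$, all powers $u^f$ with $f\ge K$ act identically on the states of $\mathcal A$. Indeed, if $pu^fq$ matches $\pi$ and $f>n$, then some copy of $u$ lies within the image of one variable and may be repeated or deleted.

The *shape* of $k$ is obtained by replacing every entry that is at least $K$ with $\infty$. The corresponding slots are *long*. We consider only shapes of proper vectors, of which there are finitely many.

Write $\pi_k=P_0x_1P_1\cdots x_sP_s$ and call the $P_j$ *pieces*. Substituting $u\in\Sigma^+$ for $y$ turns piece $j$ into
$$P_j(k,u)=v_0\,u^{k_{i_1}}v_1\,u^{k_{i_2}}\cdots u^{k_{i_t}}v_t,\tag{2}$$
where $i_1,\dots,i_t$ are its long slots. The strings $v_0,\dots,v_t$ depend only on $j$, $u$ and the shape, and they have length $O(|u|)$.

**Definition 6** Fix a shape $\kappa$ and a string $u\in\Sigma^+$.

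1. Join two consecutive long slots in (2) if the string $v_i$ between them commutes with $u$. The resulting classes of slots are *groups*.
2. The first group of piece $j$ is *left-loose* if $j>0$ and $v_0$ is a suffix of a power of $u$. The last is *right-loose* if $j<s$ and $v_t$ is a prefix of a power of $u$. A group that is loose on neither side is *tight*. Let $\delta_j$ be the number of tight groups in piece $j$.
3. A *plan* for $\kappa$ consists of such a string $u$ and strings $g_1,\dots,g_s$ for which
$$P_0(k,u)\,g_1\,P_1(k,u)\cdots g_s\,P_s(k,u)\notin L(\pi)\tag{3}$$
for the vectors $k$ of shape $\kappa$. The states of $\mathcal A$ before and after each piece do not depend on which such $k$ is used.
4. Piece $j$ is *repeatable* if $0<j<s$ and the state before it is reachable from the state after it. Otherwise it is *pinned*. With $\max\emptyset=0$, the *cost* of the plan is
$$\sum_{j\text{ pinned}}\delta_j+\max_{j\text{ repeatable}}\delta_j .$$

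Every shape has a plan, by the proof of Lemma 5(a). If $\pi$ has a closed slot, let $D$ be the maximum, over all shapes, of the least cost of a plan.

Informally, each tight group is a number that a negative string must get exactly right. One string can hold all versions of a repeatable piece, but only a few versions of a pinned piece.

**Theorem 7** *If $\pi$ has no closed slot, then $\mathrm{TS}(\pi,\ell)=\Theta(1)$. Otherwise $D\ge1$, the number $D$ is computable from $\pi$, and $\mathrm{TS}(\pi,\ell)=\Theta(\ell^{D+1})$.*

**Proof** The first assertion follows from Lemma 5(b). Computability is proved in Appendix A.

To see that $D\ge1$, take the shape with one long closed slot and zeros elsewhere. The affected piece is $c'u^fc''$, where $c'c''=c_j$. If its group were left-loose, then $j>0$ and the piece would end with $c_j$, contradicting (3). The right side is symmetric. So every plan for this shape has cost 1.

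By (1), it remains to show that $H(\ell)=\Theta(\ell^{D+1})$. Assume $\ell\ge\max(4,2K)$.

*Upper bound.* Fix a shape and a plan for it of cost at most $D$. Consider the vectors of this shape with entries at most $\ell$. The *signature* of $k$ in piece $j$ lists the sums of $k$ over the tight groups of that piece. There are $O(\ell^{\delta_j})$ signatures.

For each signature choose a vector that has it, and raise all its entries in loose groups to $\ell$. Call the resulting string (2) the *representative* of the signature. It has length $O(\ell)$, and it acts on $\mathcal A$ as the piece does in (3).

Each group occupies a power of the root of $u$ that depends only on its sum. Lengthening a left-loose group keeps the old piece as a suffix, and lengthening a right-loose group keeps it as a prefix. Hence the representative contains $P_j(k,u)$ for every $k$ with that signature. It contains it as a prefix if $j=0$ and as a suffix if $j=s$. If $s=0$, the two are equal.

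For every choice of signatures in the pinned pieces, build one string from (3). Replace each pinned piece with the chosen representative. Replace each repeatable piece with the list of all its representatives, separated by a fixed string that returns $\mathcal A$ to the state before the piece.

The automaton rejects the result. Yet the result lies in $L(\pi_k)$ for every $k$ with the chosen signatures. There are $O(\ell^{\sum_{\text{pinned}}\delta_j})$ such strings, each of length $O(\ell^{1+\max_{\text{repeatable}}\delta_j})$. Summing over the shapes gives $H(\ell)=O(\ell^{D+1})$.

*Lower bound.* Fix a shape all of whose plans cost at least $D$, and let $\lambda$ be its number of long slots. Let $\mathcal B$ be the set of vectors of this shape whose long entries lie in $[\ell/2,\ell]$. Since $|\mathcal B|\ge(\ell/2)^\lambda$, the following claim gives $H(\ell)=\Omega(\ell^{D+1})$.

**Claim.** *A string $w\notin L(\pi)$ lies in $L(\pi_k)$ for only $O(|w|\,\ell^{\lambda-D-1})$ vectors $k\in\mathcal B$.*

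The *landmarks* of $w$ are its two ends and the positions at which $\mathcal A$, reading $w$, enters a new strongly connected component. There are $O(1)$ of them.

For each $k\in\mathcal B$ with $w\in L(\pi_k)$, fix a substitution producing $w$. Its value $u$ for $y$ is non-empty, because $w\notin L(\pi)$. So the substitution gives a plan. Every piece has length $O(\ell|u|)$, and every pinned piece touches a landmark.

*Select* the tight groups of all pinned pieces. If there are repeatable pieces, also select the tight groups of one with the largest $\delta_j$. At least $D\ge1$ groups are selected. *Mark* one of them, taking it from the repeatable piece if possible.

Let $r$ be the root of $u$. A selected group with sum $S\ge\ell/2$ occupies a power of $r$ of length $S|u|+O(|u|)$. This extends to a run $\rho$ of period $|r|$. To bound the extension on the left, let $v$ be the string $v_i$ that precedes the group in (2).

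- If another group precedes it in the piece, then $v\notin r^*$, and $v$ stands between two copies of $r$. By primitivity, the run cannot contain all of $rvr$.
- If the group is first and $j>0$, then $v$ is not a suffix of a power of $r$. So the run cannot contain all of $v$.
- If the group is first and $j=0$, then nothing precedes $v$ in $w$.

In each case the extension has length $O(|u|)$. The right side is symmetric, so
$$|\rho|\ge\ell|u|/2\qquad\text{and}\qquad S=|\rho|/|u|+O(1).\tag{4}$$

Now record the run $\rho_0$ of the marked group and the positive integer $e=|u|/|r|$. By (4), $e$ is at most $2/\ell$ times the exponent of $\rho_0$. By Theorem 2, there are at most $6|w|/\ell$ possible records.

A record determines $|r|$ and $|u|$. Every selected group lies within distance $O(\ell|u|)$ of a landmark or of the start of $\rho_0$. Runs of period $|r|$ and length at least $\ell|u|/2$ overlap in fewer than $|u|$ positions, so only $O(1)$ of them come that close. By (4), the record therefore leaves $O(1)$ possibilities for the sums of the selected groups. There are also only $O(1)$ possibilities for the sets of slots that form these groups.

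Prescribing the sums over at least $D$ disjoint non-empty sets of long slots leaves $O(\ell^{\lambda-D})$ vectors in $\mathcal B$. Multiplying by the number of records proves the claim. ∎

We finish this section with the smaller alphabets. Over one letter every pattern language is regular, and the exponent 1, missing from Theorem 3, does occur. The proof is in Appendix B.

**Proposition 8** *Let $z=1$. If $\pi$ is constant, then $\mathrm{TS}(\pi,\ell)=\Theta(\ell^2)$. Otherwise let $g$ be the greatest common divisor of the numbers of occurrences of its variables. Then $\mathrm{TS}(\pi,\ell)$ is $\Theta(1)$ for $g=1$ and $\Theta(\ell)$ for $g>1$.*

Over two or three letters, regularity no longer suffices. The central variable block in the following construction comes from Bayeh et al. (2017, Examples 2 and 3).

**Proposition 9** *For $z=2$ and for $z=3$, some pattern $\pi$ generates a regular language and has $\mathrm{TS}(\pi,\ell)\ge2^{\Omega(\ell)}$.*

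**Proof** Put $(\alpha,\beta,\gamma)=(aa,a,b)$ if $\Sigma=\{a,b\}$, and $(\alpha,\beta,\gamma)=(a,b,c)$ if $\Sigma=\{a,b,c\}$. Let
$$\pi=x_1x_2\;\alpha\;x_3x_4x_5\;a\;x_1x_4x_6^2x_7^3x_8\;\beta\;x_9x_8x_{10}.$$
Form $\tau_Y$ by replacing the first $x_1$ with $x_1W_Y$ and the second with $x_1y_1$. Then $L(\pi)\subseteq L(\tau_Y)\subseteq L_0$, where $L_0=\Sigma^*\alpha\Sigma^*a\Sigma^*\beta\Sigma^*$.

For $w\in L_0$, let $w'$ be the part after the first occurrence of $\alpha$. It has a substring $a\gamma^f\beta$ for some $f\ge0$. Let $R$ be the regular set of all $w\in L_0$ such that $w$ does not begin with $\gamma$, and $w'$ contains exactly one $\gamma$ and no $a\beta$.

First, $L_0\setminus R\subseteq L(\pi)$. If $w'$ contains $a\gamma^f\beta$ with $f\neq1$, generate $\gamma^f$ from $x_6^2x_7^3$. Otherwise $w'$ contains $a\gamma\beta$ and no $a\beta$. As $w\notin R$, either $w$ begins with $\gamma$ or $w'$ has a second $\gamma$. Substitute $\gamma$ for $x_1$, $x_4$ or $x_8$ accordingly. The free variables cover the rest.

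Second, suppose that $w=h(\tau_Y)\in R$. We show that $h(A)\ne h(B)$. The image of the central block lies in $a^*\gamma\beta^*$, and it equals $\gamma$ if $z=2$. Its $\gamma$ comes from $h(x_1y_1)$, since the other variables of this block occur at least twice after $\alpha$.

Moreover, $h(x_1y_1)$ begins with $\gamma$. This is clear for $z=2$. For $z=3$, the variable supplying $\gamma$ produces another copy within $h(x_1W_Y)$. That copy is outside $w'$, so no $a$ precedes it, and hence no $a$ precedes $\gamma$ in $h(x_1y_1)$. Now $w$ begins with $h(x_1)h(B)$ but not with $\gamma$. Therefore $h(x_1)=\varepsilon$, and $h(A)$ begins with $\gamma$ while $h(B)$ does not.

In particular, erasing $y_1$ and $y_2$ never gives a string in $R$. So $L(\pi)=L_0\setminus R$, which is regular.

Finally, substitute $\gamma$ for $y_1$, substitute $ab$ (if $z=2$) or $b$ (if $z=3$) for $y_2$, and erase the other variables. The result $h(W_Y)\,\alpha\,a\gamma\beta$ lies in $R$. Thus every $\tau_Y$ is a rival of length $O(m)$, and $(\dagger)$ applies. ∎

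**Corollary 10** *The equivalence "$L(\pi)$ is regular iff $\mathrm{TS}(\pi,\ell)$ is polynomially bounded" holds for all patterns over $\Sigma$ precisely when $z\notin\{2,3\}$.*

## 4. Growth Rates of Particular Patterns

For a regular pattern and $z\ge3$, write $d(\pi)$ for the exponent given by Theorem 7.

**Proposition 11** *Let $z\ge3$.*

1. *For $a\in\Sigma$ and $n\ge1$, we have $d(a^nx)=n+1$.*
2. *If the most frequent letter of $c\in\Sigma^+$ occurs $\mu$ times, then $d(c)=|c|-\mu+2$.*

**Proof** 1. A letter $u\ne a$ with $g_1=\varepsilon$ is a plan for every shape. Long slots next to $x$ lie in loose groups, so its cost is at most $n$. If all slots are long, then every plan has $u\notin a^+$. The $n+1$ slots of the pinned piece $P_0$ then form separate groups, and only the last is loose. So $D=n$.

2. There is a single pinned piece, every group is tight, and every $u\in\Sigma^+$ is a plan. Taking the most frequent letter for $u$ gives at most $|c|-\mu+1$ groups. If all slots are long, no $u$ gives fewer, since $u$ commutes with at most one letter. ∎

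**Example 1** Let $a,b,c$ be distinct letters. The pattern $x_1abcx_2$ has two closed slots, but its exponent is only 2. Indeed, $u=b$ with empty $g_1,g_2$ is a plan for every shape, and it has at most one tight group.

**Example 2** For $z\ge2$ we have $\mathrm{TS}(xx,\ell)=2^{\Theta(\ell)}$, so Theorem 3(2) cannot be improved in general. The lower bound is Lemma 4.

For the upper bound, label $\varepsilon$ and $aa$ positive, and label all non-squares over $\{a,b\}$ of length at most $\ell$ negative. A pattern $\tau$ of length at most $\ell$ that agrees with this sample has no constants, and its restriction to any one or two variables is a square. Hence the first half of the occurrences of any variable precedes the second half of the occurrences of any other. So $\tau=\sigma\sigma'$, where $\sigma$ and $\sigma'$ have equal restrictions to any one or two variables. It follows that $\sigma=\sigma'$. Since $aa\in L(\tau)$, some variable occurs just once in $\sigma$, and $\tau$ is equivalent to $xx$.

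## 5. Counting Strings Instead of Symbols

A pattern may fail to be finitely distinguishable only because its examples must become longer. It may also need more and more of them. Both situations occur.

**Theorem 12**

1. *If $z\ge3$ and $\pi$ is a regular pattern with at least one variable, then $\mathrm{TD}(\pi,\ell)$ is bounded.*
2. *If $z\ge2$ and $\pi$ has a single variable, which occurs at least twice, then $\mathrm{TD}(\pi,\ell)\ge2^{\Omega(\ell)}$.*

**Proof** Statement 1 is proved in Appendix C. For statement 2, take the $2^m$ rivals $\tau_Y$ of Lemma 4. It suffices to show that a string $w=h(\tau_Y)\notin L(\pi)$ determines $Y$.

The strings $U=h(xW_Y)$ and $U'=h(xA^M)$ have equal length, so their positions in $w$ are determined by $|w|$. Put $p=|h(A)|$. Let $\delta<p$ be the distance between the first and the last position at which $h(A)$ and $h(B)$ differ.

Number the factors of $W_Y$ from $0$ to $M-1$, and give the first mismatch between $U$ and $U'$ the coordinate $0$. As $W_Y$ begins and ends with $B$, the last mismatch is at $E=(M-1)p+\delta$. Factor $i$ causes mismatches iff it is $B$, and these lie in $[ip,\,ip+\delta]$. We have
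$$ip-\frac{iE}{M}=\frac{i(p-\delta)}{M},\qquad \frac{(i+1)E}{M}-(ip+\delta)=\frac{(M-1-i)(p-\delta)}{M}.$$
So, for $0<i<M-1$, factor $i$ is $B$ iff there is a mismatch strictly between $iE/M$ and $(i+1)E/M$. This condition depends only on $w$. ∎

## 6. Conclusions

Over four or more letters, finite distinguishability is the lowest level of a hierarchy with growth rates $1,\ell^2,\ell^3,\dots$ These levels together contain exactly the pattern languages that are regular. Every other pattern language needs at least exponentially many symbols.

Three questions remain open here. (i) Over two or three letters, does polynomial growth imply regularity, and can intermediate growth occur? (ii) Which patterns have bounded $\mathrm{TD}(\pi,\ell)$? Theorem 12 treats only two subclasses. (iii) How hard is it to compute $d(\pi)$?

## Appendix A. Computability in Theorem 7

There are finitely many shapes. Whether a tuple $(u,g_1,\dots,g_s)$ is a plan, and which of its pieces are pinned, depends only on how its strings act on $\mathcal A$. It therefore suffices to confine $u$ to a computable finite set without increasing the cost.

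Each $v_i$ in (2) is the image under $y\mapsto u$ of a string $V_i$ over $\Sigma\cup\{y\}$ with at most $n$ constants. For $0<i<t$, the string $V_i$ contains a constant. If $t\ge1$, then $V_0$ is empty or ends with a constant, and $V_t$ is empty or begins with one. Write $u=r^e$ with $r$ primitive.

*Case (i): $|r|\le n$.* Every occurrence of $r$ in a power of $r$ is aligned with its factors. So whether $v_i$ is a power of $r$, a prefix of such a power, or a suffix of one does not depend on $e\ge1$. The action of $u$ depends only on $r$ and $\min(e,K)$. We may thus assume $e\le K$.

*Case (ii): $|r|>n$.* For $0<i<t$, the length of $v_i$ is not a multiple of $|r|$, so no slots are joined. If $t\ge1$ and $V_0$ contains $y$, then $v_0$ ends with $rc$ for some $c$ with $0<|c|<|r|$. By primitivity, this is not a suffix of a power of $r$. Hence a group is left-loose only if $V_0$ is a constant suffix of $u$ of length at most $n$. The right side is symmetric.

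Replace $u$ with a shortest string of length greater than $n$ that has the same action on $\mathcal A$, the same first $n$ letters and the same last $n$ letters. Groups can only merge, and loose ends remain loose, so the cost does not increase. These replacements are shortest members of finitely many effectively given regular languages, so they can be computed. ∎

## Appendix B. Proof of Proposition 8

Let $\Sigma=\{a\}$ and $\pi(\varepsilon)=a^n$.

Suppose that $\pi$ is constant. For $\ell\ge n$, labelling all strings of length at most $\ell$ gives an $\ell$-teaching set of size $O(\ell^2)$. Conversely, put $t=\ell-n\ge1$ and consider the rivals $a^ny^p$ with $t/2\le p\le t$. A negative string $a^{n+f}$ refutes one of them only if $f/p$ is a positive integer. This integer is at most $2f/t$, so the string refutes at most $2f/t$ of them. The total length is therefore at least $t^2/4$.

Now suppose that $\pi$ has a variable. The lengths of the strings in $L(\pi)$ form a set $n+S$, where $S$ is the additive monoid generated by the variable frequencies. Choose $F$ at least as large as these frequencies, and such that $S$ contains every multiple of $g$ from $F$ on. Label all strings of length at most $n+F$.

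A pattern $\tau$ agreeing with these labels has a length set $n+S'$, where $S'\supseteq S$ and $S'$ contains the same multiples of $g$ as $S$. This settles the case $g=1$.

Let $g>1$, and suppose that $|\tau|\le\ell$ and $S'\ne S$. Then $\tau$ has a variable frequency $p\le\ell$ that is not divisible by $g$. So $S'$ contains every number from $\ell+F$ on that is congruent to $p$ modulo $g$. Thus $g-1$ further negative strings of length $\ell+O(1)$ suffice.

Conversely, one of the two numbers $p\in\{\ell-|\pi|-1,\ \ell-|\pi|\}$ is not divisible by $g$. For large $\ell$, the rival $\pi y^p$ forces a string of length at least $p$. ∎

## Appendix C. Proof of Theorem 12(1)

Use the notation of Section 3, with $s\ge1$. By Lemma 5, we need a bounded number of strings outside $L(\pi)$ that together meet $L(\pi_k)$ for all proper $k$ with entries at most $\ell$.

*Case (i): $k$ is positive at a closed slot of $P_0$.* One string serves all such vectors. Let $p$ be $c_0$ with its last letter changed, and let $q=c_s$. Process the vectors one at a time, as follows.

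The part $c'$ of $P_0$ before its first $y$ is a proper prefix of $c_0$, and hence a prefix of $p$. Choose $u$ such that $c'u$ begins with $p$. If $y$ occurs in $P_s$, also require that $uc''$ ends with $q$, where $c''$ is the part of $P_s$ after its last $y$. This is possible because $c''$ is a suffix of $q$. Replace $p$ with $P_0(k,u)\cdots P_{s-1}(k,u)$. If $y$ occurs in $P_s$, replace $q$ with $P_s(k,u)$.

Each step extends $p$ to the right and $q$ to the left. The final string $pq$ therefore lies in $L(\pi_k)$ for every processed $k$. It does not begin with $c_0$, so it is not in $L(\pi)$.

*Case (ii): $k$ is positive at a closed slot of $P_s$.* This is symmetric to Case (i).

*Case (iii): neither holds.* Choose a closed slot at which $k$ is positive, and a letter $b$ different from its two neighbours. Let $J$ be the set of indices $j$ with $P_j(k,b)\notin b^*c_jb^*$. Then $\emptyset\ne J\subseteq\{1,\dots,s-1\}$. There are at most $z2^s$ pairs $(b,J)$, and we use one string for each.

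Take $Q=2\ell(|\pi|+1)+n$ and
$$w=c_0\,b^Q\,F_1\,b^Q\cdots F_{s-1}\,b^Q\,c_s .$$
For $j\notin J$, put $F_j=c_j$. For $j\in J$, let $F_j$ list the strings $P_j(k,b)$ of all vectors assigned to $(b,J)$, separated by $b^Q$. Then $w\in L(\pi_k)$ for all these vectors. Call the strings separated by the copies of $b^Q$ *items*. Each item belongs to one piece.

Suppose that $w$ matches $\pi$. Let $I$ be the set of $j$ with $c_j\notin b^*$, and note that $J\subseteq I$. For $j\in I$, the letters other than $b$ in the matched copy of $c_j$ lie in a single item, because $Q\ge n$. Let $f(j)\in I$ be the piece to which this item belongs. The map $f:I\to I$ is non-decreasing.

If $f(j)=j$, then $c_j$ uses every letter other than $b$ in that item, so the item lies in $b^*c_jb^*$. Hence $j\notin J$, piece $j$ has no other item, and no other index is mapped to $j$.

If $f$ moved some index, iterating $f$ would give a monotone sequence ending at a fixed point with a second preimage. We have just excluded this. So $f$ is the identity and $J$ is empty, a contradiction. Thus $w\notin L(\pi)$.

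Altogether, $\mathrm{TD}(\pi,\ell)\le|T_0|+2+z2^s$ for every $\ell$. ∎
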